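# Multilevel CNNs for Parametric PDEs: A Short Algebraic Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Heiß, Gühring and Eigel proved that a convolutional neural network, given the diffusion coefficient as an input, can reproduce multigrid V-cycles to any accuracy. The number of weights does not depend on the accuracy and grows logarithmically with the mesh resolution. We give a short, self-contained proof of this theorem in full. The network stores the stiffness matrix itself as a nine-channel image. Galerkin coarsening is then one strided convolution, so the algorithm consists of convolutions and pointwise products as it stands. A single limit replaces all products by activations at once. The argument needs neither the geometry of subdivided triangles nor an error budget for the individual layers.

## 1 Introduction

Neural networks are widely used as surrogates for partial differential equations (PDEs) whose data depend on many parameters. A basic question is how large such a network has to be. The usual test case is the parametric stationary diffusion equation

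$$
-\operatorname{div}_x\big(\kappa(\mathbf y,x)\nabla_x u(\mathbf y,x)\big)=f(x)\ \text{ in } D,\qquad u(\mathbf y,\cdot)=0\ \text{ on }\partial D, \tag{1}
$$

where $\mathbf y$ ranges over a set $\Gamma$ of possibly infinite dimension.

The main theorem of Heiß, Gühring and Eigel (2023, Theorem 6), henceforth HGE, concerns the finite element (FE) discretization of (1) with mesh width $h$. Consider $m$ multigrid V-cycles with $k$ pre- and post-smoothing steps and $k_0$ steps on the coarsest grid. The theorem says that a convolutional neural network (CNN) with $O\big((k_0+k\log(1/h))m\big)$ weights approximates them arbitrarily well. Since $\kappa$ is an input, the network must build the operators on all grids by itself, using a bounded number of weights per grid.

Our contributions are the following.

- *Proof:* We derive the theorem from two short lemmas, both proved here. One multiplies out $P^TAP$, and the other is Taylor's formula plus compactness.
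- *Scope:* Finite elements enter only through the first layer and the entries of $P$. The same proof therefore covers arbitrary nine-point matrices. The activation only needs a nonzero second derivative at one point.

### 1.1 Related Work

From HGE we keep the plan of unrolling the algorithm, realizing grid transfers as strided convolutions, and replacing products by small networks. The table lists the parts of their proof that are no longer needed.

| Task | HGE, Appendix C | This paper |
|---|---|---|
| Storing the operator | Six triangle integrals per node (Definition 14) | The matrix entries |
| Applying it | A representation theorem and an approximation theorem (Theorems 16, 18) | The definition of a matrix–vector product |
| Coarsening it | Subdivision of triangles (Lemma 15(ii), argued by a figure in the arXiv version), and identification of $P^TAP$ with a coarse stiffness matrix | Expanding $P^TAP$ |
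| Controlling the error | An imported multiplication network, transferred to CNNs, with a separate tolerance and input range for each block (Theorem 12, Corollary 13, Lemma 20) | One limit for the whole network |

Later work extends the original construction to adaptive meshes (Schütte and Eigel, 2024), obstacle problems (Eigel et al., 2025) and optimal control (Kleikamp and Schütte, 2026). The last of these still refers to Theorems 16 and 18 of HGE. We know of no earlier simplification of the proof. He and Xu (2019) and Alt et al. (2021) express multigrid as a network for a given operator, which is built into the layers. Khoo et al. (2017) take the coefficient as an input, but iterate on a single grid.

The ingredients of our proof are classical. The stencil formula for a Galerkin product is standard in multigrid (Dendy, 1982; Wesseling, 1992). Haber et al. (2017) apply Galerkin coarsening to CNN kernels, and Greenfeld et al. (2019) use stencils as network inputs to learn prolongations. Multiplication through second differences of the activation appears in Lin et al. (2017) and Gühring and Raslan (2021). What we add is the observation that the stencil formula is itself a CNN layer, which makes the FE analysis in the original proof unnecessary.

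Our corollary emulates an iteration with a coefficient-independent preconditioner. This idea is used, for example, by Chen et al. (2021) and Marcati and Schwab (2024).

### 1.2 Outline

Sections 2 and 3 fix the discretization and the multigrid algorithm. Section 4 states the results, and Section 5 concludes. Appendix A contains the complete proofs.

## 2 Problem setting

As in HGE, we take $D=[0,1]^2$ and $f\in H^{-1}(D)$, with dual norm $\|f\|_*$. We write $\mathbb N=\{1,2,\dots\}$ and $S=\{-1,0,1\}^2$.

### 2.1 Discretization

Fix integers $n_1\ge2$ and $L\ge1$. Put $n_\ell=2^{\ell-1}n_1$ and $h=1/n_L$, so that $L\le\log_2(1/h)$. The mesh on level $\ell$ consists of $n_\ell^2$ equal squares, cut into triangles by parallel diagonals. Its interior nodes are indexed by $I_\ell=\{1,\dots,n_\ell-1\}^2$.

Let $\varphi$ be the hat function at the origin for the corresponding triangulation of the plane with width one. It vanishes outside $(-1,1)^2$. The P1 space $V_\ell\subset H_0^1(D)$ has the basis $\varphi_i^\ell(x)=\varphi(n_\ell x-i)$, $i\in I_\ell$, and $V_h=V_L$.

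An *image* on level $\ell$ with $c$ channels is a map $I_\ell\to\mathbb R^c$. **Images are always extended by zero to $\mathbb Z^2$.** A one-channel image $\mathbf u$ on level $L$ represents $u_h=\sum_i\mathbf u(i)\varphi_i^L$, and we set $\|\mathbf u\|_{H^1}=\|u_h\|_{H^1(D)}$. The coefficient $\kappa_h$ is represented in the same way by an image $\boldsymbol\kappa$. Its stiffness matrix is given by

$$
(A_{\boldsymbol\kappa}\mathbf u)(i)=\int_D\kappa_h\,\nabla u_h\cdot\nabla\varphi_i^L\,dx,\qquad i\in I_L. \tag{2}
$$

Let $\boldsymbol\kappa_{\mathbf y}$ hold the nodal values of $\kappa(\mathbf y,\cdot)$. Write $A_{\mathbf y}=A_{\boldsymbol\kappa_{\mathbf y}}$ and $\mathbf f(i)=f(\varphi_i^L)$. The discrete solution of (1) is defined by $A_{\mathbf y}\mathbf v_h(\mathbf y)=\mathbf f$.

## 3 A primer on multigrid methods

The prolongation $P$ is the matrix of the inclusion $V_{\ell-1}\subset V_\ell$; we omit its level index. Its $(j,i)$ entry is $\varphi_i^{\ell-1}(j/n_\ell)=p(j-2i)$, where $p(r):=\varphi(r/2)$ vanishes on $\mathbb Z^2\setminus S$. Hence

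$$
(P\mathbf v)(j)=\sum_{i\in\mathbb Z^2}p(j-2i)\,\mathbf v(i)\quad(j\in\mathbb Z^2),\qquad
(P^T\mathbf u)(i)=\sum_{r\in S}p(r)\,\mathbf u(2i+r)\quad(i\in I_{\ell-1}). \tag{3}
$$

The first formula holds also for $j\notin I_\ell$. Both sides vanish there, because $2I_{\ell-1}+S\subset I_\ell$.

Fix a damping parameter $\omega>0$. A *smoothing step* is the Richardson update $\mathbf u\leftarrow\mathbf u+\omega(\mathbf f-A\mathbf u)$.

**Algorithm 1** (V-cycle $\mathrm{VC}_\ell(\mathbf u,A,\mathbf f)$). If $\ell=1$, perform $k_0$ smoothing steps and return $\mathbf u$. Otherwise:

1. Perform $k$ smoothing steps.
2. Set $(\bar{\mathbf e},\bar A,\bar{\mathbf r})\leftarrow\big(\mathbf 0,\ P^TAP,\ P^T(\mathbf f-A\mathbf u)\big)$.
3. Set $\bar{\mathbf e}\leftarrow\mathrm{VC}_{\ell-1}(\bar{\mathbf e},\bar A,\bar{\mathbf r})$.
4. Set $\mathbf u\leftarrow\mathbf u+P\bar{\mathbf e}$.
5. Perform $k$ smoothing steps and return $\mathbf u$.

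Let $\mathrm{MG}^m_{k_0,k}(\mathbf u_0,\boldsymbol\kappa,\mathbf f)$ be the result of applying $\mathrm{VC}_L(\,\cdot\,,A_{\boldsymbol\kappa},\mathbf f)$ to $\mathbf u_0$ a total of $m$ times.

We also recall the optimality of the preconditioner of Bramble, Pasciak and Xu (1990); see Dahmen and Kunoth (1992) and Oswald (1994). It is used only in Corollary 3 and plays no part in the main theorem. Define $B_1=\mathrm{Id}$ and $B_\ell=\mathrm{Id}+PB_{\ell-1}P^T$. Let $\Lambda$ be the stiffness matrix of the Laplacian on $V_L$. Then there are constants $0<c_1\le c_2$, depending only on $n_1$, such that as quadratic forms

$$
c_1B_L^{-1}\le\Lambda\le c_2B_L^{-1}. \tag{4}
$$

## 4 Theoretical analysis

A *CNN* is a finite acyclic computational graph made of convolutions, skip connections (concatenation of channels) and pointwise applications of an activation $\varrho:\mathbb R\to\mathbb R$. As in HGE, a convolution need not be followed by an activation. We use only the three kinds of convolution that they use, recalled in Appendix A.1. The number of weights $M(\Psi)$ counts every kernel and bias entry of every layer, so nothing is saved by sharing weights between layers.

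We assume throughout that $\varrho''(x_0)$ exists and is nonzero at some point $x_0$. This includes all activations admitted by HGE, who also require $\varrho$ to be $C^3$ near $x_0$.

**Theorem 1** (HGE, Theorem 6). *There is an absolute constant $C$ with the following property. For every $V_h$ as above, all $M,\varepsilon>0$ and all $m,k,k_0\in\mathbb N$, some CNN $\Psi:\mathbb R^{3\times\dim V_h}\to\mathbb R^{\dim V_h}$ satisfies*

*(i) $\|\Psi(\mathbf u_0,\boldsymbol\kappa,\mathbf f)-\mathrm{MG}^m_{k_0,k}(\mathbf u_0,\boldsymbol\kappa,\mathbf f)\|_{H^1}\le\varepsilon$ for all $\mathbf u_0,\boldsymbol\kappa,\mathbf f\in[-M,M]^{\dim V_h}$;*

*(ii) $M(\Psi)\le C\big(k_0+k\log(1/h)\big)m$.*

The next remark records what else the construction gives.

**Remark 2.**

- The network is a chain of $m$ UNet-like blocks, one per V-cycle. Its architecture does not depend on $\varepsilon$ or $M$, and its weights depend on them only through one scalar.
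- Without its first layer, the construction emulates V-cycles for any nine-point matrix supplied as an input. The matrix need not be symmetric or definite, or come from a PDE.
- The proof never uses that $\varphi$ is piecewise linear, so it also applies to bilinear elements.

HGE combine the statement of Theorem 1 with a cited multigrid convergence theorem to approximate the solution map (their Corollary 8). That deduction can be kept as it is. For completeness, we prove the result from (4), which needs no regularity of the coefficient.

**Corollary 3.** *Suppose that $0<\kappa_-\le\boldsymbol\kappa_{\mathbf y}(i)\le\kappa_+$ for all $\mathbf y\in\Gamma$ and $i\in I_L$. There is $C=C(\kappa_-,\kappa_+,n_1)$ such that, for every $\varepsilon\in(0,1/2]$, some CNN $\Psi$ satisfies*

*(i) $\|\Psi(\boldsymbol\kappa_{\mathbf y},\mathbf f)-\mathbf v_h(\mathbf y)\|_{H^1}\le\varepsilon\|f\|_*$ for all $\mathbf y\in\Gamma$;*

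*(ii) $M(\Psi)\le C\log(1/h)\log(1/\varepsilon)$.*

For $\varepsilon=h$ this gives $O(\log^2(1/h))$ weights, whatever the dimension of $\Gamma$.

## 5 Conclusion

CNNs emulate V-cycles cheaply for an algebraic reason. Galerkin coarsening maps nine-point matrices to nine-point matrices, and it acts on their entries as a convolution. The only nonlinear operation left in the algorithm is the product of two numbers, and any activation with a nonzero second derivative at some point supplies it in the limit.

## References

T. Alt, P. Peter, J. Weickert and K. Schrader. Translating numerical concepts for PDEs into neural architectures. arXiv:2103.15419, 2021.

J. H. Bramble, J. E. Pasciak and J. Xu. Parallel multilevel preconditioners. *Math. Comp.* 55:1–22, 1990.

Z. Chen, J. Lu and Y. Lu. On the representation of solutions to elliptic PDEs in Barron spaces. arXiv:2106.07539, 2021.

W. Dahmen and A. Kunoth. Multilevel preconditioning. *Numer. Math.* 63:315–344, 1992.

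J. E. Dendy. Black box multigrid. *J. Comput. Phys.* 48:366–386, 1982.

M. Eigel, C. Heiß and J. E. Schütte. Multi-level neural networks for high-dimensional parametric obstacle problems. arXiv:2504.05026, 2025.

D. Greenfeld, M. Galun, R. Basri, I. Yavneh and R. Kimmel. Learning to optimize multigrid PDE solvers. *ICML*, 2019.

I. Gühring and M. Raslan. Approximation rates for neural networks with encodable weights in smoothness spaces. *Neural Networks* 134:107–130, 2021.

E. Haber, L. Ruthotto, E. Holtham and S.-H. Jun. Learning across scales: a multiscale method for convolution neural networks. arXiv:1703.02009, 2017.

J. He and J. Xu. MgNet: a unified framework of multigrid and convolutional neural network. arXiv:1901.10415, 2019.

C. Heiß, I. Gühring and M. Eigel. Multilevel CNNs for parametric PDEs. *J. Mach. Learn. Res.* 24(373):1–42, 2023. arXiv:2304.00388.

Y. Khoo, J. Lu and L. Ying. Solving parametric PDE problems with artificial neural networks. arXiv:1707.03351, 2017.

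H. Kleikamp and J. E. Schütte. Multilevel-in-time neural networks for parametrized optimal control: construction and analysis. arXiv:2612.42710, 2026.

H. W. Lin, M. Tegmark and D. Rolnick. Why does deep and cheap learning work so well? *J. Stat. Phys.* 168:1223–1247, 2017.

C. Marcati and C. Schwab. Expression rates of neural operators for linear elliptic PDEs in polytopes. arXiv:2409.17552, 2024.

P. Oswald. *Multilevel Finite Element Approximation.* Teubner, 1994.

J. E. Schütte and M. Eigel. Multilevel CNNs for parametric PDEs based on adaptive finite elements. arXiv:2408.10838, 2024.

P. Wesseling. *An Introduction to Multigrid Methods.* Wiley, 1992.

## Appendix A. Proofs for the results of Section 4

### A.1 CNNs: terminology and one limit

A kernel consists of matrices $K_r\in\mathbb R^{c'\times c}$ for $r\in S$, with $K_r:=0$ for other $r\in\mathbb Z^2$. The *vanilla*, *two-strided* and *two-transpose-strided* convolutions send a $c$-channel image $\mathbf x$ on level $\ell$ to the images

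$$
i\mapsto\sum_{r\in S}K_r\,\mathbf x(i+r),\qquad
i\mapsto\sum_{r\in S}K_r\,\mathbf x(2i+r),\qquad
j\mapsto\sum_{i\in\mathbb Z^2}K_{j-2i}\,\mathbf x(i)
$$

on levels $\ell$, $\ell-1$ and $\ell+1$, respectively. A bias in $\mathbb R^{c'}$ may be added. A $1\times1$ kernel consists of $K_0$ alone. By (3), both $P$ and $P^T$ are convolutions.

A *product network* is defined like a CNN, except that it has product nodes instead of activations. A product node multiplies the two channels of its input pointwise. The *size* of a product network is its number of weights plus its number of product nodes.

**Lemma 4.** *Let $F$ be a product network of size $N$, let $Z$ be a compact set of inputs, and let $\varepsilon>0$. For any norm on the output space, there is a CNN $\Psi$ with $M(\Psi)\le13N$ and $\|\Psi(z)-F(z)\|\le\varepsilon$ for all $z\in Z$.*

*Proof.* By Taylor's formula,

$$
\varrho(x_0+x)=\varrho(x_0)+\varrho'(x_0)\,x+\tfrac12\varrho''(x_0)\,x^2g(x),
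$$

where $g:\mathbb R\to\mathbb R$ is continuous at $0$ and $g(0)=1$. For $t\in\mathbb R$ put

$$
\mu_t(x,y)=\tfrac12\big[(x+y)^2g(tx+ty)-x^2g(tx)-y^2g(ty)\big].
$$

Let $\Psi_t$ be $F$ with every product replaced by $\mu_t$. Since $\mu_0(x,y)=xy$, we have $\Psi_0=F$. For $t\ne0$,

$$
\mu_t(x,y)=\frac{\varrho(x_0+tx+ty)-\varrho(x_0+tx)-\varrho(x_0+ty)+\varrho(x_0)}{t^2\varrho''(x_0)}.
$$

This is an activation between two $1\times1$ convolutions with $2\to3\to1$ channels, which have $9+4=13$ weights. So for $t\neq0$, $\Psi_t$ is a CNN with at most $13N$ weights.

The map $(t,x,y)\mapsto\mu_t(x,y)$ is continuous at every point with $t=0$. By composition, so is $(t,z)\mapsto\Psi_t(z)$. Suppose that no $t\ne0$ achieves accuracy $\varepsilon$. Then there are $z_n\in Z$ with $\|\Psi_{1/n}(z_n)-\Psi_0(z_n)\|>\varepsilon$. Along a subsequence with $z_n\to z$, both terms tend to $\Psi_0(z)$, a contradiction. ∎

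### A.2 The V-cycle building blocks

A nine-channel image $\mathbf a=(\mathbf a_s)_{s\in S}$ on level $\ell$ defines a matrix $A[\mathbf a]$, whose $i$-th row is stored at pixel $i$:

$$
(A[\mathbf a]\mathbf u)(i)=\sum_{s\in S}\mathbf a_s(i)\,\mathbf u(i+s),\qquad i\in I_\ell. \tag{5}
$$

The next lemma shows that convolutions produce all the matrices of Algorithm 1 in this format.

**Lemma 5.** *There are a vanilla convolution $E$ and a two-strided convolution $G$ such that*

*(i) $A_{\boldsymbol\kappa}=A[E\boldsymbol\kappa]$ for every $\boldsymbol\kappa$;*

*(ii) $P^TA[\mathbf a]P=A[G\mathbf a]$ for every $\mathbf a$ on every level $\ell\ge2$.*

*Proof.* (i) Expand $\kappa_h$ and $u_h$ in (2) and substitute $z=n_Lx-i$. As $\varphi_i^L$ is supported in $D$, this gives

$$
(A_{\boldsymbol\kappa}\mathbf u)(i)=\sum_{s\in\mathbb Z^2}\Big[\sum_{r\in\mathbb Z^2}c_{s,r}\,\boldsymbol\kappa(i+r)\Big]\mathbf u(i+s),\qquad
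c_{s,r}=\int_{\mathbb R^2}\varphi(z-r)\,\nabla\varphi(z-s)\cdot\nabla\varphi(z)\,dz.
$$

Since $\varphi$ vanishes outside $(-1,1)^2$, we have $c_{s,r}=0$ unless $r,s\in S$. Define $(E\boldsymbol\kappa)_s(i)$ to be the bracket.

(ii) Let $i\in I_{\ell-1}$, so that $2i+S\subset I_\ell$. By (3) and (5),

$$
\begin{aligned}
(P^TA[\mathbf a]P\mathbf v)(i)
&=\sum_{r,q\in S}p(r)\,\mathbf a_q(2i+r)\,(P\mathbf v)(2i+r+q)\\
&=\sum_{s\in\mathbb Z^2}\Big[\sum_{r,q\in S}p(r)\,p(r+q-2s)\,\mathbf a_q(2i+r)\Big]\mathbf v(i+s).
\end{aligned}
$$

A nonzero term requires $r+q-2s\in S$. Then $2\|s\|_\infty\le3$, so $s\in S$. Define $(G\mathbf a)_s(i)$ to be the bracket. This is the two-strided convolution with kernel $(K_r)_{s,q}=p(r)\,p(r+q-2s)$. ∎

### A.3 Putting it together

**Proof of Theorem 1.** Compute $\mathbf a=E\boldsymbol\kappa$ and run Algorithm 1 $m$ times, storing each matrix as an image and replacing $P^TAP$ by $G\mathbf a$. By Lemma 5, the output is exactly $\mathrm{MG}^m_{k_0,k}(\mathbf u_0,\boldsymbol\kappa,\mathbf f)$.

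This computation is a product network. By (5), a matrix–vector product consists of nine shifts, nine pointwise products and a sum. Shifts, linear combinations of channels, the zero map, $E$, $G$, $P$ and $P^T$ are all convolutions. Images needed again later are passed on by skip connections. Thus $E$, each smoothing step, and each of lines 2 and 4 has size at most an absolute constant $C_0$.

One V-cycle contains $k_0+2k(L-1)$ smoothing steps and executes each of lines 2 and 4 exactly $L-1$ times. The total size is therefore at most

$$
C_0+C_0\,m\big(k_0+(2k+2)(L-1)\big)\le4C_0\,m\big(k_0+k\log_2(1/h)\big).
$$

Now apply Lemma 4 with $Z=[-M,M]^{3\times\dim V_h}$ and the $H^1$ norm. ∎

**Proof of Corollary 3.** If $f=0$, take $\Psi=0$. Assume $f\ne0$.

On a triangle with an interior vertex, $\nabla u_h$ is constant and the mean of $\kappa_h$ lies in $[\kappa_-/3,\kappa_+]$. On any other triangle, $u_h=0$. Hence $\frac13\kappa_-\Lambda\le A_{\mathbf y}\le\kappa_+\Lambda$.

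Put $\theta=1/(c_2\kappa_+)$ and $\gamma=1-\theta c_1\kappa_-/3\in(0,1)$. The matrix $\mathrm{Id}-\theta B_LA_{\mathbf y}$ is self-adjoint in the $A_{\mathbf y}$ inner product, and by (4) its eigenvalues lie in $[0,\gamma]$. So each step of the iteration

$$
\mathbf u^0=\mathbf 0,\qquad \mathbf u^{n+1}=\mathbf u^n+\theta B_L(\mathbf f-A_{\mathbf y}\mathbf u^n)
$$

contracts the error by the factor $\gamma$ in the energy norm $\|\cdot\|_{A_{\mathbf y}}$.

Poincaré's inequality gives $\|\cdot\|_{H^1}\le C_1\|\cdot\|_{A_{\mathbf y}}$ with $C_1=C_1(\kappa_-)$. Testing the discrete equation with its solution gives $\|\mathbf v_h(\mathbf y)\|_{A_{\mathbf y}}\le C_1\|f\|_*$. Therefore, for some $m=O(\log(1/\varepsilon))$ independent of $\mathbf y$ and $h$,

$$
\|\mathbf u^m-\mathbf v_h(\mathbf y)\|_{H^1}\le C_1^2\gamma^m\|f\|_*\le\tfrac12\varepsilon\|f\|_* .
$$

By Lemma 5(i) and the recursion for $B_L$, the map $(\boldsymbol\kappa,\mathbf f)\mapsto\mathbf u^m$ is a product network of size $O(mL)$. Apply Lemma 4 on $Z=[\kappa_-,\kappa_+]^{\dim V_h}\times\{\mathbf f\}$ with accuracy $\frac12\varepsilon\|f\|_*$, and add the two errors. ∎
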